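# THE ALMOST SURE RATE OF THE KACZMARZ ALGORITHM WITH $k$-WISE INDEPENDENT MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kaczmarz algorithm recovers $x\in\mathbb R^d$ from linear measurements by successive projections. Chen and Powell proved almost sure exponential convergence for independent measurement directions, with exponent at least $1/d$ in the isotropic case. We determine how far independence can be weakened to $k$-wise independence. Under a common probabilistic lower frame bound, 4-wise independence suffices for almost sure exponential convergence. In every dimension $d\ge2$, 3-wise independence does not suffice, even for Gaussian measurements. For each fixed $k\ge4$, the best almost sure exponent valid for all $k$-wise independent isotropic directions is $d^{-1-2/\lfloor k/4\rfloor}$, up to a power of $\log d$. The directions need not be identically distributed, but when $k\equiv0,1\pmod4$ the same worst case occurs for the rows of a single matrix with condition number one.

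## 1. Introduction

The Kaczmarz algorithm [9] estimates a vector $x\in\mathbb R^d$, $d\geq 2$, from measurements $\langle x,\varphi_n\rangle$ by enforcing one equation at a time. Write $u_n=\varphi_n/\|\varphi_n\|$. Given an initial estimate $x_0$, the iterates are $x_n=x_{n-1}+\langle x-x_{n-1},u_n\rangle u_n$. Hence the error $z_n=x-x_n$ satisfies
$$z_n=Q_nz_0,\qquad Q_n=P_n\cdots P_1,\qquad P_n=I-u_nu_n^T.\tag{1.1}$$

A random unit vector $u$ has *probabilistic lower frame bound* $\beta>0$ if $\mathbb E\,uu^T\succeq\beta I$, and is *isotropic* if $\mathbb E\,uu^T=I/d$. For independent directions with lower frame bound $\beta$, the argument of Strohmer and Vershynin [15] gives $\mathbb E\|z_n\|^2\le(1-\beta)^n\|z_0\|^2$. Almost sure convergence was considered in [11], and Chen and Powell [7] obtained almost sure rates. In particular, their Theorem 6.2 gives
$$\limsup_{n\to\infty}\|z_n\|^{2/n}\le1-\beta\qquad\text{almost surely.}\tag{1.2}$$
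For Gaussian measurements they found the exact rate by means of the Strong Law of Large Numbers.

The bound (1.2) allows the law of $u_n$ to vary with $n$, and it allows the lengths $\|\varphi_n\|$ to be dependent. It does require the directions to be fully independent. Since the Strong Law holds under pairwise independence [8], one may ask whether it is enough for every $k$ of the directions to be independent. This is also the usual assumption when a randomized algorithm is run from a short random seed.

It is known that $k$-wise independence can change the pathwise behavior of random walks [4] and of percolation [3]. There are also general methods for repairing a distribution that is nearly $k$-wise independent [1, 13]. We know of no earlier work that determines exponential rates for the Kaczmarz algorithm in this setting.

**Overview and main results.** Let $\Gamma_k(d)$ be the supremum of all $\gamma\ge0$ such that
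$$\limsup_{n\to\infty}\|z_n\|^{2/n}\le e^{-\gamma}\qquad\text{almost surely}$$
for every $z_0$ and every $k$-wise independent sequence of isotropic directions in $\mathbb R^d$, not necessarily identically distributed. Under full independence, (1.2) allows $\gamma=1/d$. We prove that $\Gamma_k(d)=0$ for $k\le3$, and that for fixed $k\ge4$ and large $d$,
$$\frac{c_k}{(\log d)^2}\,d^{-1-2/\lfloor k/4\rfloor}\ \le\ \Gamma_k(d)\ \le\ (\log d)^{C_k}\,d^{-1-2/\lfloor k/4\rfloor}.\tag{1.3}$$
Thus exponential convergence is first guaranteed at $k=4$, with exponent about $d^{-3}$, and no fixed $k$ recovers the rate (1.2).

Section 2 collects tools for constructing $k$-wise independent sequences. Section 3 proves the convergence guarantee, Theorem 3.3, by combining standard estimates.

The main results are the constructions showing that this guarantee is essentially optimal. Theorem 4.1 gives 3-wise independent Gaussian measurements for which exponential convergence almost surely fails. Section 5 shows how to conceal an infinite pattern of prescribed measurements inside an exactly $k$-wise independent sequence. This is used in Theorem 6.1 and Corollary 6.2 to prove (1.3). Theorem 7.1 obtains the same slow rate from one fixed linear system when $k\equiv0,1\pmod 4$.

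## 2. Measurements with limited independence

**Definition 2.1.** A random sequence $\{X_n\}_{n=1}^\infty$ is *$k$-wise independent* if any $k$ of its terms are independent. It is *finitely dependent* if there is an $R$ such that $\{X_n\}_{n\le a}$ and $\{X_n\}_{n>a+R}$ are independent for every $a$.

Fix reference probability measures $\mu_n$. For a finite index set $T$, suppose that $X_T=\{X_n\}_{n\in T}$ has density $\rho_T$ with respect to $\prod_{n\in T}\mu_n$, and set $\rho_\emptyset=1$. The *defect* of $X$ on $T$ is the Hoeffding component
$$f_T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\rho_{T'}.$$
It is *centered*, meaning that its integral in each variable is zero, and $\rho_T=\sum_{T'\subset T}f_{T'}$. We shall use three immediate facts.

- The sequence is $k$-wise independent with marginals $\mu_n$ if and only if $f_T=0$ for $1\le|T|\le k$.
- The defects of a mixture are the corresponding mixtures of defects.
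- If $T,T'$ are disjoint and $X_T,X_{T'}$ are independent, then $f_{T\cup T'}=f_Tf_{T'}$.

The first lemma explains why almost sure statements require twice as much independence as statements that hold with high probability.

**Lemma 2.2.** *Let $X$ be finitely dependent and $k$-wise independent with marginals $\mu_n$. Suppose that its densities $\rho_T$, $|T|\le2k+1$, are uniformly bounded. Then there are $\epsilon>0$ and a sequence $Y$ such that*
$$\epsilon\,\mathrm{Law}(X)+(1-\epsilon)\,\mathrm{Law}(Y)$$
*is $(2k+1)$-wise independent with marginals $\mu_n$. Moreover, $(Y_1,\dots,Y_n)$ has density at most $2^n$.*

*Proof.* Let $1\le|T|\le2k+1$. If two consecutive elements of $T$ differ by more than $R$, then $X_T$ splits into two independent parts. One part has at most $k$ elements, so $f_T=0$. Thus $f_T$ vanishes unless $T$ belongs to the family $\mathcal T$ of sets with $k<|T|\le2k+1$ and diameter at most $2kR$.

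Each member of $\mathcal T$ meets a bounded number of others. We may therefore color $\mathcal T$ with finitely many colors, say $M$, so that sets of the same color are disjoint. Let $\delta=(1+\sup_{T\in\mathcal T}\|f_T\|_\infty)^{-1}$.

To generate $Y$, choose a color uniformly. Independently for each $T$ of that color, draw $Y_T$ with density $1-\delta f_T$. Draw all remaining terms independently from their reference measures.

Given the color, a defect of $Y$ vanishes unless its index set is a union of sets of that color. A union of two such sets has at least $2k+2$ elements. Hence $Y$ has defects $-\delta f_T/M$ for $1\le|T|\le2k+1$. Take $\epsilon=\delta/(M+\delta)$. ∎

The next lemma adapts the duality and hypercontractivity argument of O'Donnell and Zhao [13]. We need constants that do not depend on the alphabets. The $L^1$ estimate that provides this is of the type studied by Bourgain [5].

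**Lemma 2.3.** *Let $\mu_1,\dots,\mu_N$ have finite supports. Let $\mathcal T$ be a family of at most $M$ nonempty subsets of $\{1,\dots,N\}$, each of size at most $k$. For $T\in\mathcal T$, let $g_T$ be a centered function of the variables in $T$ with*
$$\|g_T\|_\infty\le(2e)^{-k}M^{-1/2}.$$
*Then some probability law has defect $g_T$ on each $T\in\mathcal T$, and defect zero on every other nonempty set of size at most $k$.*

*Proof.* Consider a function $G=\sum_{|T|\le k}G_T$, where $G_\emptyset$ is constant and each other $G_T$ is a centered function of the variables in $T$. This decomposition is unique.

Let $x^+,x^-$ be independent samples from $\prod\mu_n$. For $\sigma\in\{\pm1\}^N$, put $F(\sigma)=G(x_1^{\sigma_1},\dots,x_N^{\sigma_N})$. This is a polynomial of degree at most $k$ in $\sigma$. Every such polynomial satisfies $\|F\|_2\le e^k\|F\|_1$ for the uniform measure [12, Theorem 9.22].

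The coefficient $\widehat F(T)=\mathbb E_\sigma[F(\sigma)\prod_{n\in T}\sigma_n]$ satisfies
$$\mathbb E[\widehat F(T)\mid x_T^+]=2^{-|T|}G_T(x_T^+).$$
Indeed, averaging over $\sigma$ removes $G_{T'}$ unless $T'\supset T$. Centering then removes the terms with $T'\ne T$, and those with $\sigma_n=-1$ for some $n\in T$. By the Jensen and Cauchy–Schwarz inequalities,
$$\sum_{T\in\mathcal T}\|G_T\|_1\le2^k\,\mathbb E\sum_{T\in\mathcal T}|\widehat F(T)|\le(2e)^kM^{1/2}\|G\|_1.$$

So the functional $G\mapsto\sum_{T\in\mathcal T}\int g_TG_T$ has norm at most one on this subspace of $L^1$. By the Hahn–Banach Theorem it is represented by a function $h$ with $|h|\le1$. Testing against constants shows that $1+h$ is a probability density. Testing against centered functions identifies its defects. ∎

The last lemma is a weak form of a result of Austrin and Håstad [2]. We include a short proof.

**Lemma 2.4.** *If $A\subset\mathbb Z_L^m$ has uniform probability at least $1-\frac12(mL)^{-k}$, then $A$ supports a $k$-wise independent law with uniform marginals.*

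*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the characters involving at most $k$ coordinates. It preserves real functions. There are at most $(mL)^k$ such characters, so $\|\Pi f\|_\infty\le(mL)^k\|f\|_1$.

Hence $\psi\mapsto1+\Pi(\mathbf 1_{A^c}\psi)$ is a contraction of $L^\infty$ with constant $1/2$. Its fixed point satisfies $\|\psi-1\|_\infty\le1$ and $\Pi(\mathbf 1_A\psi)=1$. Thus $\mathbf 1_A\psi$ is the required density. ∎

## 3. Error bounds under limited independence

We begin with a deterministic estimate. It is the triangular truncation bound of Oswald and Zhou [14], with no attempt to optimize constants.

**Lemma 3.1.** *If $u_1,\dots,u_m$ are unit vectors with $AI\preceq\sum_iu_iu_i^T\preceq BI$, then*
$$\|P_m\cdots P_1\|^2\le1-\frac{A}{(1+B\lceil\log_2m\rceil)^2}.$$

*Proof.* Put $a_i=\langle z_{i-1},u_i\rangle$, so that $\|z_0\|^2-\|z_m\|^2=\|a\|^2$. Since $z_0=z_{i-1}+\sum_{j<i}a_ju_j$, we have $(\langle z_0,u_i\rangle)_i=(I+G)a$, where $G$ is the strictly lower triangular part of the Gram matrix.

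Repeated bisection of $\{1,\dots,m\}$ writes $G$ as a sum of $\lceil\log_2m\rceil$ matrices. Each consists of submatrices of the Gram matrix on disjoint rows and columns, and so has norm at most $B$. Therefore $A\|z_0\|^2\le(1+B\lceil\log_2m\rceil)^2\|a\|^2$. ∎

**Lemma 3.2.** *Let $u_1,\dots,u_m$ be $2r$-wise independent unit vectors with $\sum_i\mathbb E\,u_iu_i^T\preceq LI$, where $L\ge1$. Then $S=\sum_i(u_iu_i^T-\mathbb E\,u_iu_i^T)$ satisfies*
$$\mathbb E\operatorname{tr}S^{2r}\le C_r\,dL^r.$$

*Proof.* Each term of $\operatorname{tr}S^{2r}$ involves at most $2r$ vectors, so we may assume full independence. For symmetric matrices $A_i$ and independent signs $\sigma_i$, the noncommutative Khintchine inequality [6] states that
$$\mathbb E\operatorname{tr}\Big(\sum\sigma_iA_i\Big)^{2r}\le(2r-1)!!\operatorname{tr}\Big(\sum A_i^2\Big)^r.$$
Put $y^2=d^{-1}\mathbb E\operatorname{tr}S^{2r}$. Symmetrization, this inequality, and the triangle inequality for the Schatten $r$-norm give
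$$dy^2\le C\,\mathbb E\operatorname{tr}\Big(\sum u_iu_i^T\Big)^r\le C'\big(\mathbb E\operatorname{tr}|S|^r+dL^r\big)\le C'd(y+L^r),$$
with constants depending only on $r$. Since $L\ge1$, the claim follows. ∎

**Theorem 3.3.** *Let $r\ge1$ be an integer. Suppose that $\beta I\preceq\mathbb E\,u_nu_n^T\preceq\kappa\beta I$ for all $n$, where $1\le\kappa\le1/\beta$. There are constants $c_r,C_r>0$ such that the following hold with*
$$\gamma=\frac{c_r\,\beta}{\kappa^4\,d^{2/r}\log^2(1/\beta)}.$$

*(a) If the $u_n$ are $2r$-wise independent, then $\Pr[\|Q_n\|^2\le e^{-\gamma n}]\ge0.9$ for each $n\ge C_r\kappa d^{1/r}/\beta$.*

*(b) If the $u_n$ are $4r$-wise independent, then almost surely $\|Q_n\|^2\le e^{-\gamma n}$ for all sufficiently large $n$.*

*Proof.* Divide the indices into blocks of length $m=\lceil C_r\kappa d^{1/r}/\beta\rceil$. Let $S_j$ be the matrix of Lemma 3.2 for block $j$, and put $W_j=(2/(m\beta))^{2r}\operatorname{tr}S_j^{2r}$. Taking $L=m\kappa\beta$ shows that $\mathbb EW_j\le1/20$ if $C_r$ is large.

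Call block $j$ good if $W_j\le1$. In that case $\|S_j\|\le m\beta/2$, and Lemma 3.1 applies with $A=m\beta/2$ and $B=2\kappa m\beta$. The product over a good block therefore has squared norm at most
$$\exp\Big(-\frac{c}{\kappa^2m\beta\log^2m}\Big).$$
Since $2\le d\le1/\beta$, we have $\log m=O_r(\log(1/\beta))$. So the last expression is at most $e^{-4m\gamma}$ when $c_r$ is small. Consequently, $\|Q_n\|^2\le e^{-\gamma n}$ whenever $n\ge m$ and at least half of the first $\lfloor n/m\rfloor$ blocks are good.

Part (a) follows by applying Markov's inequality to the average of the $W_j$.

In part (b), the $W_j$ are uniformly bounded. They are also uncorrelated, because each term of $W_iW_j$ involves at most $4r$ vectors. The Strong Law for bounded uncorrelated variables gives $\limsup_N N^{-1}\sum_{j\le N}W_j\le1/20$ almost surely, which proves (b). ∎

One may always take $\kappa=1/\beta$. Thus 4-wise independence and a common lower frame bound imply almost sure exponential convergence. For isotropic directions, $\kappa=1$ and $\gamma=c_rd^{-1-2/r}(\log d)^{-2}$.

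## 4. Failure of exponential convergence for Gaussian measurements

**Theorem 4.1.** *For every $d\ge2$ there is a 3-wise independent sequence $\{\varphi_n\}_{n=1}^\infty$ of standard Gaussian vectors in $\mathbb R^d$ such that, for every $x_0\ne x$,*
$$\limsup_{n\to\infty}\|x-x_n\|^{1/n}=1\qquad\text{almost surely.}$$

*Proof.* It suffices to construct uniformly distributed directions, and then multiply them by independent lengths with the $\chi_d$ distribution. Call $\log(\|z_a\|^2/\|z_b\|^2)$ the *loss* between times $a<b$. A uniform direction $u$ independent of the current error has expected loss
$$K=-\mathbb E\log(1-\langle e_1,u\rangle^2)<\infty.$$

Given $\ell\ge1$, define a sequence $X^{(\ell)}$ in independent blocks of length $\ell$. For each block choose a uniform point $w\in\mathbb S^{d-1}$. Then draw the $\ell$ directions independently and uniformly from the cap $\{u:\|u-w\|\le1/(4\ell)\}$.

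The first step of a block has expected loss $K$. At each later step $z_{n-1}\perp u_{n-1}$, so $|\langle z_{n-1},u_n\rangle|\le\|z_{n-1}\|/(2\ell)$. These later steps have total loss at most $1$. Hence, if $\ell$ divides $N$, then from any nonzero initial error,
$$\Pr\big[\text{the first $N$ steps of $X^{(\ell)}$ have loss at most }2(K+1)N/\ell\big]\ge\tfrac12.\tag{4.1}$$

The sequence $X^{(\ell)}$ is finitely dependent, and has uniform marginals and bounded finite-dimensional densities. Lemma 2.2 with $k=1$ gives a 3-wise independent uniform sequence $Z^{(\ell)}$ that follows $X^{(\ell)}$ with some probability $\epsilon_\ell>0$.

Choose $\ell_i\to\infty$ so slowly that $\sum_i\epsilon_{\ell_i}=\infty$. Concatenate independent epochs, where epoch $i$ consists of the first $N_i$ terms of $Z^{(\ell_i)}$. The resulting sequence is 3-wise independent.

We choose the lengths $N_i$ inductively. The directions preceding epoch $i$ have a bounded joint density. Their expected total loss is therefore at most some finite $K_i\geq1$ that does not depend on $z_0$. Let $N_i\ge i^3K_i$ be a multiple of $\ell_i$. By Markov's inequality and the Borel–Cantelli Lemma, almost surely the loss before epoch $i$ is at most $N_i/i$ for all large $i$.

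By (4.1), conditionally on the past, epoch $i$ has loss at most $2(K+1)N_i/\ell_i$ with probability at least $\epsilon_{\ell_i}/2$. The conditional Borel–Cantelli Lemma shows that this almost surely happens infinitely often. At the ends of these epochs the total loss is $o(N_i)$, which proves the theorem. ∎

## 5. Completing a partially prescribed sequence

The following informal picture guides the remaining constructions. In a window of about $d\ell$ steps, each coordinate is measured about $\ell$ times. Under $2r$-wise independence, those $\ell$ measurements can all be atypical with probability about $\ell^{-r}$; compare [3, Section 4.8]. If $\ell^r\approx d$, there is room to control the measurements near one randomly located coordinate. We use them to turn the error toward the next controlled coordinate in $\ell$ small steps, losing only a fraction $1/\ell$ of its norm. This gives the exponent $1/(d\ell^2)$.

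Turning a vector by many nearby projections is a classical device, familiar from the quantum Zeno effect and used, for example, in [10]. The difficulty here is that the controlled locations must form an unbroken infinite path, and all the resulting correlations of order at most $k$ must be cancelled exactly. This section carries out the cancellation.

Fix $r\ge1$ and $k\in\{2r,2r+1\}$. Let $d$ be large in terms of $r$, and let $\ell$ be an integer with $d^{1/(2r)}\le\ell\le d$. We write
$$A\lesssim B\quad\text{if}\quad A\le(\log d)^CB,$$
where $C$ depends only on $r$, and in particular not on $\ell$.

Let $\mathcal L$ be a set of *labels* with $d\lesssim|\mathcal L|\le2d$. Each label $\lambda$ carries a finitely supported probability measure $\mu_\lambda$. Put $m=\ell|\mathcal L|$, and call $\{(t-1)m+1,\dots,tm\}$ *window* $t$.

A label sequence $J=\{J_n\}$ is *regular* if, within each window, every label occurs between $\ell/2$ and $2\ell$ times, and occurs at least once in every $\lceil|\mathcal L|\log^2d\rceil$ consecutive positions. For independent uniform labels, a given window violates this with probability at most
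$$2|\mathcal L|e^{-\ell/8}+m|\mathcal L|e^{-\log^2d},$$
which decays faster than every power of $d$. Applying Lemma 2.4 independently in each window, we obtain a $k$-wise independent sequence $J$ of uniform labels that is always regular.

The *site* $(\lambda,t)$ is the set of indices in window $t$ with label $\lambda$. Given $J$, the reference measure at index $n$ is $\mu_{J_n}$.

**Definition 5.1.** A *prescription* consists of a random set $H$ of *reserved* sites and random values $X_n$ at their indices, with the following properties. Properties (P2)–(P4) are required conditionally on every regular $J$.

- **(P1)** There are independent seeds $\{\omega_t\}_{t\in\mathbb Z}$, independent of $J$. The reserved sites and values in window $t$ are functions of that window's labels and of the seeds $\omega_{t'}$ with $|t'-t|\le R_0$, where $1\le R_0\lesssim1$.
- **(P2)** Each window has at most 30 reserved sites, and $\Pr[s\in H]\lesssim1/d$ for every site $s$.
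- **(P3)** Given $H$, any $k$ or fewer prescribed values have joint density $\lesssim1$.
- **(P4)** If $k=2r+1$, then given $H$, the prescribed values have zero defect on every set of odd size at most $k$.

**Proposition 5.2.** *There is a constant $C_0$, depending only on $r$ and the implicit constants above, with the following property. If $\ell^r\le d/(\log d)^{C_0}$, then every prescription extends to a sequence $\{X_n\}_{n=1}^\infty$ such that the pairs $(J_n,X_n)$ are $k$-wise independent and finitely dependent, and $X_n$ has law $\mu_{J_n}$ given $J_n$.*

*Proof.* Condition on $J$ until the last step. For an index set $T$, let $S(T)$ be the set of sites that it meets. Put
$$\tau=(2e)^{-k}(2k\ell)^{-r},\qquad R_i=(5k)^iR_0.$$

*Step 1: Light functions.* Let $\mathcal S$ be the family of nonempty sets of at most $k$ sites whose window numbers differ by at most $R_k$. Call $w:\mathcal S\to[0,\infty)$ *light* if
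$$\sup_s\sum_{S\ni s}w(S)\lesssim1/d.$$
The function $\pi(S)=\Pr[S\subset H]$ is light by (P2). Indeed, a reserved site belongs to at most $(30(2R_k+1))^k\lesssim1$ members of $\mathcal S$ contained in $H$.

If $w$ is light, then so is
$$w^*(S)=\sum_{\text{partitions }\{S_1,\dots,S_p\}\text{ of }S}w(S_1)\cdots w(S_p).$$
To see this, sum over $S\ni s$. The part containing $s$ contributes $\lesssim1/d$. Each of the at most $k-1$ other parts lies among the at most $2d(2R_k+1)$ sites in nearby windows, and so contributes $\lesssim1$.

*Step 2: The form of the construction.* We define sequences in stages $i=0,\dots,k$. At stage $i$, each $S\in\mathcal S$ with $|S|\le i$ has been assigned a number $a(S)\in[0,1]$ and a law $\nu_S$ for the values at its indices. We set $a(S)=0$ for sets not yet treated.

Declare each $S$ *active* with probability $a(S)$, independently of everything else. Declare $S$ *used* if it is active, contains no reserved site, and meets no other active set of size at most $|S|$. Used sets are disjoint, and a set used at one stage remains used at later stages.

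Keep all prescribed values. Draw the values on each used set $S$ independently from $\nu_S$. Call the remaining sites *free*, and fill them with independent samples from the reference measures.

We maintain the following properties at stage $i$, for $1\le|T|\le k$.

1. The defect $f_T^{(i)}$ of the sequence vanishes if $|S(T)|\le i$.
2. The function $\tau a$ is light. If $a(S)>0$, the window numbers in $S$ differ by at most $2kR_{|S|-1}$.
3. The defect of $\nu_S$ on $T$ is bounded by $\tau$ and vanishes unless $S(T)=S$. If $k$ is odd, it also vanishes for odd $|T|$.

These hold trivially at stage 0. Attach the randomness for each set $S$ to its earliest window. By (P1) and property 2, the values in window $t$ at stage $i$ depend only on randomness attached to windows within distance $R_i$.

*Step 3: Bounding the defects.* Condition on $H$ and on the active sets. The defect on $T$ then factors over the reserved sites, the used sets, and the free sites. By property 3, it vanishes unless $S(T)$ is a disjoint union of reserved sites and whole used sets. The reserved sites together contribute a factor $\lesssim1$ by (P3), and each used set contributes at most $\tau$. Used sets are active, so averaging gives
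$$\|f_T^{(i)}\|_\infty\lesssim(\pi+\tau a)^*(S(T))\qquad\text{whenever }S(T)\in\mathcal S.\tag{5.1}$$
If $k$ is odd, the same factorization and (P4) show that $f_T^{(i)}=0$ for odd $|T|$. For either value of $k$, therefore, only sets with $|T|\le2r$ need correction.

*Step 4: The induction.* Suppose that stage $i-1$ has been constructed. For a set $S$ of $i$ sites, define
$$\Delta(S)=\max\{\|f_T^{(i-1)}\|_\infty:S(T)=S,\ |T|\le k\},\qquad a(S)=2\Delta(S)/\tau.$$
If the window numbers in $S$ have a gap larger than $2R_{i-1}$, each of these defects factors into defects involving fewer than $i$ sites. Then $\Delta(S)=0$ by property 1. Together with (5.1) and Step 1, this proves property 2.

The implicit constants in these $k$ inductive steps do not depend on $C_0$. Since $\sum_{S\ni s}a(S)\lesssim\ell^r/d$, we can choose $C_0$ so that at every stage and for every site $s$,
$$\sum_{S\ni s}a(S)\le\frac1{4k}.$$
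Also $\Pr[s\in H]\le1/(4k)$ for large $d$. By a union bound, an active set is used with conditional probability at least $1/2$. Hence
$$a'(S):=\Pr[S\text{ is used}]\ge\Delta(S)/\tau.$$

If $\Delta(S)=0$, let $\nu_S$ be the product measure. Otherwise apply Lemma 2.3 with $M=(2k\ell)^{2r}$. It gives a law $\nu_S$ with defect $-f_T^{(i-1)}/a'(S)$ when $S(T)=S$, and zero defect otherwise, for $1\le|T|\le k$. This proves property 3.

For property 1, let $|S(T)|\le i$, and compare the conditional defects at stages $i-1$ and $i$. They agree unless a newly used set $S$ meets $S(T)$. In that event the old conditional defect is zero, because the sites of $S$ were free. The new one is also zero unless $S=S(T)$, in which case it is $-f_T^{(i-1)}/a'(S)$. Averaging, the defects with $|S(T)|<i$ remain zero, and those with $|S(T)|=i$ are cancelled exactly.

*Step 5: Removing the conditioning.* Given $J$, the sequence at stage $k$ is $k$-wise independent with marginals $\mu_{J_n}$. Since $J$ is $k$-wise independent, so are the pairs $(J_n,X_n)$.

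By induction, $a(S)$ and the defects required of $\nu_S$ depend only on the labels within a bounded distance of $S$. Fix one choice of $\nu_S$ for each such label pattern, and generate all samples from independent uniform variables attached to the windows. Each pair $(J_n,X_n)$ is then a measurable function of the labels and variables in a bounded number of nearby windows. These are independent from window to window, which proves finite dependence. ∎

In both applications we take $\ell=\lfloor(d/(\log d)^{C_0})^{1/r}\rfloor$, so that
$$\frac1{m\ell}\lesssim d^{-1-2/r}.\tag{5.2}$$

## 6. Slow convergence for isotropic measurements

The controlled location will follow a random walk on a layered de Bruijn graph. For $R\ge2$, let $V=\mathbb Z_3\times\{0,1\}^R$ and $q=|V|=3\cdot2^R$. The directed edges are
$$(c;\eta_1,\dots,\eta_R)\to(c+1;\eta_2,\dots,\eta_R,\eta),\qquad\eta\in\{0,1\}.$$
Each vertex has two incoming and two outgoing edges, and four distinct neighbors. Given independent fair bits $\{\eta_t\}_{t\in\mathbb Z}$, define the path
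$$j_t=(t\bmod3;\eta_{t+1},\dots,\eta_{t+R}).\tag{6.1}$$
Note that $\Pr[j_t=j]\le2^{-R}$ for every $j\in V$.

**Theorem 6.1.** *For every integer $r\ge1$ there is a constant $C_r$ such that the following hold for all sufficiently large $d$.*

*(a) There is a $(2r+1)$-wise independent sequence of isotropic directions in $\mathbb R^d$ for which, almost surely,*
$$\forall\,n\ge1,\qquad\|Q_n\|^2\ge\tfrac12\exp\big(-n\,d^{-1-2/r}(\log d)^{C_r}\big).\tag{6.2}$$

*(b) There is a $(4r+3)$-wise independent sequence of isotropic directions in $\mathbb R^d$ for which (6.2) holds with positive probability.*

*Proof.* Let $k=2r+1$, and take the largest $R$ with $2q\le d$. Name $2q$ of the coordinate vectors $e_j^+,e_j^-$, where $j\in V$, and call the others spare.

*The measurements.* Each edge $i\to j$ receives two labels, $(i,j,\mathrm{rad})$ and $(i,j,\mathrm{tan})$. Each spare vector also receives two labels. Thus $|\mathcal L|=4q+2(d-2q)=2d$. Let every $\mu_\lambda$ be uniform on $\{+,-\}$.

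For $n$ in window $t$, put
$$\theta_n=\frac\pi2\min\Big\{1,\frac{2(n-(t-1)m)}m\Big\}.$$
Given a label $J_n$ and a sign $X_n$, define
$$u_n=\begin{cases}\ \ \cos\theta_n\,e_i^{X_n}+\sin\theta_n\,e_j^{X_n},&J_n=(i,j,\mathrm{rad}),\\-\sin\theta_n\,e_i^{X_n}+\cos\theta_n\,e_j^{X_n},&J_n=(i,j,\mathrm{tan}).\end{cases}$$
If $J_n$ belongs to a spare vector, let $u_n$ be that vector.

The two displayed vectors form an orthonormal basis of their coordinate plane, and each vertex lies on four edges. Summing $u_nu_n^T$ over the labels and averaging over the sign therefore gives $2I$. So $u_n$ is isotropic when $(J_n,X_n)$ is uniform.

*The prescription.* In window $t$, reserve all labels whose edge touches $j_t$ or $j_{t+1}$. Prescribe the sign $+$ at every occurrence of $(j_t,j_{t+1},\mathrm{tan})$, and the sign $-$ for the other labels just reserved.

Let $\bar j_t$ be the path obtained by complementing every bit in (6.1). Make the same prescription along this second path, with all signs reversed. The two prescriptions involve different labels. Indeed, edges join different layers, and neither $j_t\to\bar j_{t+1}$ nor $\bar j_t\to j_{t+1}$ is an edge when $R\ge2$.

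Property (P1) holds with $R_0=R+1$. Each window has at most 28 reserved sites, and a given site is reserved with probability at most $8\cdot2^{-R}$, which gives (P2). Any law on at most $k$ signs has density at most $2^k$, which gives (P3). Complementing all the bits preserves $H$ and reverses every prescribed sign. Hence odd products of prescribed signs have mean zero given $H$, which is (P4).

Proposition 5.2 now yields a finitely dependent, $(2r+1)$-wise independent isotropic sequence $\{u_n\}$.

*The error.* In window $t$, every measurement is orthogonal to the plane spanned by $e_{j_t}^+$ and $e_{j_{t+1}}^+$, except those with label $(j_t,j_{t+1},\mathrm{tan})$. Each of the latter projects this plane onto the line through
$$\cos\theta_n\,e_{j_t}^++\sin\theta_n\,e_{j_{t+1}}^+.$$
By regularity of $J$, the angles at these steps advance from $0$ to exactly $\pi/2$, in increments $\delta_i\le\delta$ for a deterministic $\delta\lesssim1/\ell$. The window therefore maps $e_{j_t}^+$ to $e_{j_{t+1}}^+$ times the factor
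$$\prod_i\cos\delta_i\ge1-\tfrac12\sum_i\delta_i^2\ge1-\delta.$$
Thus $\|Q_{tm}\|\ge(1-\delta)^t$ for all $t$. Since $\|Q_n\|$ is nonincreasing,
$$\|Q_n\|^2\ge(1-\delta)^{2(n/m+1)}\ge\tfrac12e^{-4\delta n/m}.\tag{6.3}$$
With (5.2), this proves (a).

Every atom of the law of $u_n$ has mass at least $1/(4d)$, so the densities in Lemma 2.2 are uniformly bounded. That lemma gives (b). ∎

**Corollary 6.2.** *For $k\le3$ and $d\ge2$, one has $\Gamma_k(d)=0$. For each fixed $k\ge4$, the bounds (1.3) hold for all sufficiently large $d$.*

*Proof.* The first statement follows from Theorem 4.1. For the second, let $r=\lfloor k/4\rfloor$, so that $4r\le k\le4r+3$. Theorem 3.3(b) gives the lower bound on $\Gamma_k(d)$.

For the upper bound, take the sequence in Theorem 6.1(b), and let $g$ be an independent standard Gaussian vector. Considering a top right singular vector of $Q_n$ shows that
$$\Pr\big[\|Q_ng\|<n^{-2}\|Q_n\|\big]\le n^{-2}.$$
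By the Borel–Cantelli Lemma and Fubini's Theorem, for Lebesgue almost every $z_0$ we almost surely have $\|z_n\|\ge n^{-2}\|Q_n\|$ for all large $n$. Now apply (6.2). ∎

**Example 6.3** (Iteration counts). Fix $k\ge2$. Consider the number of iterations needed to guarantee $\|Q_n\|\le1/2$ with probability $0.9$, for all $k$-wise independent isotropic directions. By Theorems 3.3(a) and 6.1(a), this number is
$$d^{\,1+2/\lfloor k/2\rfloor}$$
up to a power of $\log d$. For pairwise independence it is about $d^3$. For full independence $O(d\log d)$ iterations suffice, since then $\mathbb E\|Q_n\|_{\mathrm{Fr}}^2=d(1-1/d)^n$.

## 7. Slow convergence for a fixed linear system

In Theorem 6.1 the law of $u_n$ varies with $n$, as is allowed in (1.2). The final result removes this feature, with a slightly smaller order of independence.

**Theorem 7.1.** *For every integer $r\ge1$ there is a constant $C_r$ such that, for all sufficiently large $d$, there is an isotropic law $\mu$ on at most $d^7$ points of $\mathbb S^{d-1}$ with the following properties.*

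*(a) Some $2r$-wise independent sequence with every marginal equal to $\mu$ satisfies (6.2) almost surely.*

*(b) Some $(4r+1)$-wise independent sequence with every marginal equal to $\mu$ satisfies (6.2) with positive probability.*

The matrix $\Phi$ with rows $\sqrt{\mu(\{u\})}\,u^T$ satisfies $\Phi^T\Phi=I/d$. Sampling its rows in proportion to their squared norms, as in [15], produces directions with law $\mu$. So Theorem 7.1 concerns the standard row probabilities for a perfectly conditioned system.

In the proof, the error carries a random component in $O(\log d)$ additional coordinates. This component prevents any $k$ measurements from revealing the vector to which they are nearly orthogonal.

*Proof.* Let $k=2r$ and $D=\lceil200k^2\log d\rceil$.

*Step 1: The law $\mu$.* There is a set $\mathcal C$ of $d^3$ unit vectors in $\mathbb R^D$ with
$$|\langle p,p'\rangle|\le\frac1{4k}\quad(p\ne p'),\qquad\frac1{|\mathcal C|}\sum_{p\in\mathcal C}pp^T\succeq\frac I{2D}.\tag{7.1}$$
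Indeed, draw the vectors independently from $\{\pm D^{-1/2}\}^D$. The first condition fails with probability at most $d^6e^{-D/(32k^2)}\le d^{-1/4}$, by Hoeffding's inequality. The second fails with probability at most $4D^2/d^3$, by Chebyshev's inequality in the Frobenius norm.

Use the graph of Section 6, with the largest $R$ such that $q(D+1)\le d/2$. Assign to the vertices mutually orthogonal coordinate subspaces $E_j=\mathbb Re_j\oplus\mathbb R^D$, and put $E=\bigoplus_jE_j$. Let $\mathcal B_j$ consist of the $8(D+1)$ signed coordinate vectors of the four subspaces neighboring $E_j$.

Define $\alpha_j$ as the equal mixture of the uniform law on $\mathcal B_j$ and the law of the normalization of
$$be_j+p+\frac w{4k}.\tag{7.2}$$
Here $b\in d^{-2}\mathbb Z\cap[-D,D]$, $p\in\mathcal C\subset E_j$, and $w\in\mathcal B_j$ are independent and uniform.

The symmetry $w\mapsto-w$ shows that $\Sigma_j=\int uu^Td\alpha_j$ is block diagonal with respect to the subspaces $E_i$. Each subspace is involved in five of these matrices, so $\sum_j\Sigma_j\preceq5I_E$. Therefore
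$$\frac1dI_E-\frac1{5d}\sum_j\Sigma_j=\bigoplus_jM_j,\qquad0\preceq M_j\preceq\frac1dI_{E_j}.$$
Let $\alpha_j'$ be the positive measure on an orthonormal eigenbasis of $M_j$ whose second moment matrix is $qM_j$. Its mass is at most $q(D+1)/d\le1/2$. Let $\iota$ be uniform on the coordinate vectors of $E^\perp$, and set
$$\mu_j=\frac q{5d}\alpha_j+\alpha_j'+c_j\iota,\qquad\mu=\frac1q\sum_j\mu_j,$$
where $c_j\ge2/5$ makes $\mu_j$ a probability measure.

The second moment matrix of $\mu$ equals $I/d$ on $E$, is scalar on $E^\perp$, and has no cross terms. Its trace is one, so $\mu$ is isotropic. Its support has $O(Dd^6)$ points, which is at most $d^7$ for large $d$. We take the label set to be $\mathcal L=V$.

*Step 2: Transport through one window.* Let $\{\zeta_t\}_{t\in\mathbb Z}$ be independent standard Gaussian vectors in $\mathbb R^D$, independent of the path (6.1). Condition each on $\|\zeta_t\|^2\le2D$, an event of probability at least $1/2$. Put
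$$y_t=e_{j_t}+\zeta_t\in E_{j_t},\qquad\xi_t=\frac{y_t+y_{t+1}}{\|y_t+y_{t+1}\|}.$$

Fix the labels, the path, the vectors $\zeta_t$, and a window $t$. Write $e=e_{j_t}$ and $W=E_{j_{t-1}}\oplus E_{j_t}\oplus E_{j_{t+1}}$. Let $N+D+1$ be the size of the site $(j_t,t)$, so that $\ell/4\le N\le2\ell$. For $0\le i\le N$, define
$$v_i=(1-i/N)y_{t-1}+y_t+(i/N)y_{t+1},\qquad\hat v_i=v_i/\|v_i\|.$$
Then $\hat v_0=\xi_{t-1}$, $\hat v_N=\xi_t$, and $\delta:=\max_i\|\hat v_i-\hat v_{i-1}\|\lesssim1/\ell$.

For $1\le i\le N$, independently choose a uniform $p_i\in\mathcal C\subset E_{j_t}$ and a uniform signed coordinate vector $w_i$ of $E_{j_{t-1}}\oplus E_{j_{t+1}}$. Put
$$g_i=p_i+\frac{w_i}{4k},\qquad b_i=-\langle g_i,v_i\rangle,\qquad\psi_i=b_ie+g_i.$$
Since $\langle e,v_i\rangle=1$, we have $\psi_i\perp v_i$. Also $|b_i|\le D$ and $1\le\|\psi_i\|\lesssim1$.

Let $h\in W$ be orthogonal to $v_i$, and put $h'=h-\langle h,e\rangle v_i$. Then $h'\perp e$, $\|h'\|\ge\|h\|$, and $\langle\psi_i,h\rangle=\langle g_i,h'\rangle$. By (7.1) and the symmetry of $w_i$,
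$$\mathbb E\,\frac{\langle\psi_i,h\rangle^2}{\|\psi_i\|^2}\ge\beta_0\|h\|^2,\qquad\text{where }1/\beta_0\lesssim1.\tag{7.3}$$

Apply the projections onto $\psi_1^\perp,\dots,\psi_N^\perp$ to a unit vector in $W$. Write the $i$th iterate as $a_i\hat v_i+h_i$ with $h_i\perp v_i$. The $i$th projection fixes $\hat v_i$, so
$$|a_i-a_{i-1}|\le\delta^2+\delta\|h_{i-1}\|.$$
Just before that projection, the component orthogonal to $v_i$ has norm at most $\|h_{i-1}\|+\delta$. By (7.3), the numbers $s_i=(\mathbb E\|h_i\|^2)^{1/2}$ satisfy $s_i\le(1-\beta_0/2)(s_{i-1}+\delta)$. Hence
$$s_i\le(1-\beta_0/2)^i+2\delta/\beta_0.$$
Since $N\ge d^{1/(2r)}/4$, we obtain $s_N\lesssim1/\ell$. Also,
$$\mathbb E|a_N-a_0|\le N\delta^2+2\delta/\beta_0+2N\delta^2/\beta_0\lesssim1/\ell.$$

Let $B$ be the product of these projections, restricted to $W$. Summing the preceding estimates over an orthonormal basis of $W$ gives $\mathbb E\|B-\xi_t\xi_{t-1}^T\|\lesssim1/\ell$. Moreover, the $p_i$ are distinct except with probability at most $2/d$. By Markov's inequality, there is a deterministic $\epsilon$ with $4/\ell\le\epsilon\lesssim1/\ell$ such that the event
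$$\|B-\xi_t\xi_{t-1}^T\|\le\epsilon/2,\qquad p_1,\dots,p_N\text{ are distinct},\tag{7.4}$$
always has probability at least $1/2$.

*Step 3: The prescription.* In window $t$, reserve the labels within distance two of $j_t$, ignoring edge directions. There are at most 21. At each reserved site other than $(j_t,t)$, draw all vectors independently from $\iota$.

At $(j_t,t)$, draw the pairs $(p_i,w_i)$ conditioned on (7.4). Do this independently for different windows, given the data fixed in Step 2. Round each $b_i$ to the nearest multiple of $d^{-2}$, and use the resulting normalized vectors as the first $N$ measurements at this site. Use the coordinate vectors of $E_{j_{t-1}}$ as its last $D+1$ measurements.

Properties (P1) and (P2) follow from (6.1), and (P4) is vacuous. It suffices to verify (P3) conditionally on the whole path. The samples from $\iota$ have density at most $5/2$. The final $D+1$ vectors are determined by the path, and each has reference mass at least $q/(80d(D+1))$, whose reciprocal is $\lesssim1$. It remains to consider $k'\le k$ measurements of the form (7.2).

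These involve at most $k$ windows and at most $3k$ of the vectors $\zeta_t$. Removing the corresponding conditionings costs a factor of at most $16^k$ in an upper bound for their probabilities. We need only consider outcomes in which vectors $p$ from the same window are distinct.

Fix such values of the $k'$ pairs $(p,w)$. The unrounded coefficients $b$ then have the form $-A\zeta+\text{constant}$, where $\zeta$ is the standard Gaussian vector formed by concatenating the relevant $\zeta_t$. Each row of $A$ consists of $p$, placed in the coordinates of its own window, plus a vector of norm at most $1/(4k)$. By (7.1),
$$\lambda_{\min}(AA^T)^{1/2}\ge\sqrt{3/4}-\frac{\sqrt k}{4k}\ge\frac12.$$
So these coefficients have joint Lebesgue density at most one. Any specified rounded values therefore have probability at most $d^{-2k'}$.

It follows that any specified $k'$ triples $(b,p,w)$ have probability at most $16^k(4(D+1)d^5)^{-k'}$. In the definition of $\mu_j$, each triple has mass at least
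$$\frac q{10d}\cdot\frac1{3Dd^2\cdot d^3\cdot8(D+1)}.$$
Since $d/q\lesssim1$ and $D\lesssim1$, this proves (P3). Proposition 5.2 now gives a finitely dependent, $2r$-wise independent sequence $u_n=X_n$ with marginal $\mu$.

*Step 4: The error.* In window $t$, all measurements outside the site $(j_t,t)$ are orthogonal to $W$. Rounding changes each projection by at most $d^{-2}$ in norm, and so changes $B$ by at most $2\ell d^{-2}\le\epsilon/2$. The last $D+1$ measurements at the site remove the component in $E_{j_{t-1}}$ and fix $\xi_t$.

Put $U_t=E_{j_t}\oplus E_{j_{t+1}}$. The product $B_t$ over the whole window therefore maps $U_{t-1}$ into $U_t$, and
$$\forall z\in U_{t-1},\qquad\|B_tz-\langle z,\xi_{t-1}\rangle\xi_t\|\le\epsilon\|z\|.$$
Suppose that $z\in U_{t-1}$ is within distance $2\epsilon\|z\|$ of the line $\mathbb R\xi_{t-1}$. Then $\|B_tz\|\ge(1-3\epsilon)\|z\|$. For large $d$, the vector $B_tz$ is within distance $\epsilon\|z\|\le2\epsilon\|B_tz\|$ of $\mathbb R\xi_t$.

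Starting from $z=\xi_0$, induction gives $\|Q_{tm}\|\ge(1-3\epsilon)^t$ for all $t$. As in (6.3), this and (5.2) prove (a). Since $\mu$ has finite support, Lemma 2.2 gives (b). ∎

These results concern the worst $k$-wise independent law for fixed $k$, and do not assert slow convergence for any particular pseudorandom generator. They leave open the exact power of $\log d$ in (1.3), and the identically distributed case for $k\ge6$ with $k\equiv2,3\pmod4$. For Gaussian measurements, Theorems 3.3 and 4.1 identify the threshold $k=4$, but do not determine how the optimal exponent depends on $d$.
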